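\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fsc}{\mathcal{F}_{\mathrm{scl}}}
\newcommand{\xopt}{x^{\star}}
\newcommand{\Eproof}{\hfill$\square$}

\begin{document}
\mainmatter

\title{Negative step-sizes make Newton's method polynomial on self-concordant-like functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Negative step-sizes for Newton's method}
\institute{}
\maketitle

\begin{abstract}
On self-concordant-like functions, Newton's method is known to converge globally within a number of iterations that is exponential in the scaled diameter $R$ of a level set. Bounds polynomial in $R$ have required replacing the Newton direction by a regularized or trust-region direction. We show that it suffices to choose the \emph{sign} of the step. With an analytic step-size that is sometimes negative, Newton's method reaches relative accuracy $\varepsilon$ in $O(R^3\ln(R/\varepsilon))$ iterations, in any dimension, and converges quadratically near the solution. In contrast, every deterministic line-search rule that takes nonnegative steps and keeps the objective from blowing up needs $e^{\Omega(\sqrt R)}$ iterations. For composite problems this lower bound holds with steps of either sign. We also prove that no sequence of real step-sizes can beat $R^2/\ln^2R$, so that regularization remains strictly more powerful than step-size selection.
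\end{abstract}

\section{Introduction}\label{sec:intro}
We study step-size selection for Newton's method on the convex problem
\begin{equation}\label{eq:problem}
F^{\star}:=\min_{x\in\R^n}\{F(x):=f(x)+g(x)\},
\end{equation}
where $f$ is smooth and $g$ is proper, closed and convex. The (proximal) Newton method is the iteration $x^{k+1}:=x^k+\alpha_kd^k$, where
\begin{equation}\label{eq:newton}
d^k:=\mathrm{arg}\min_d\big\{\ip{\nabla f(x^k),d}+\tfrac12\ip{\nabla^2f(x^k)d,d}+g(x^k+d)\big\}.
\end{equation}
For $g=0$ this is the usual direction $d^k=-\nabla^2f(x^k)^{-1}\nabla f(x^k)$. The only freedom in the method is the scalar $\alpha_k$.

For standard self-concordant functions, an explicit choice of $\alpha_k$ yields a global complexity that does not depend on any condition number \cite{NN94}. The cost functions of logistic regression, multinomial regression and geometric programming belong instead to the following class \cite{Bach10,TLC15}.

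\begin{definition}\label{de:scl}
A convex function $f\in\mathcal{C}^3(\R^n)$ is $M_f$-self-concordant-like, written $f\in\Fsc$, if every restriction $\varphi(t):=f(x+tv)$ to a line satisfies
\begin{equation}\label{eq:scl}
|\varphi'''(t)|\le M_f\norm{v}\,\varphi''(t),
\end{equation}
where $M_f>0$ and $\norm{\cdot}$ is the Euclidean norm.
\end{definition}

Tran-Dinh, Li and Cevher \cite{TLC15} derived for this class the analytic step-size $\alpha_k=\ln(1+r_k)/r_k$, with $r_k:=M_f\norm{d^k}$. It maximizes the guaranteed decrease in one iteration and needs no line search. Their iteration estimate, however, involves the smallest eigenvalue of a Hessian. The natural parameter of the class is $R\approx M_fD$, where $D$ is the diameter of a level set. We ask whether this step-size, or any other, makes the complexity of Newton's method polynomial in $R$ alone.

\vspace{0.5ex}
\noindent\textbf{Contributions.} We answer this question as follows.
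\begin{enumerate}
\item For $g=0$, the step-size $\alpha_k=\pm1/(1+r_k)$, with an explicit sign, gives the complexity $O(R^3\ln(R/\varepsilon))$ and local quadratic convergence (Theorem~\ref{th:upper}). Choosing the sign costs $O(n)$ operations. It uses no function values and no knowledge of $D$.

\item Backward steps are responsible for this gain. The same step-size without the sign, and also the step-size of \cite{TLC15}, can need $e^{\Omega(R)}$ iterations in the plane (Proposition~\ref{pr:plane}). In high dimension, every deterministic line-search rule with $\alpha_k\ge0$ needs $e^{\Omega(\sqrt R)}$ iterations, unless it increases the objective gap by a factor of that size. With a polyhedral constraint the same holds for steps of either sign (Theorem~\ref{th:positive}).

\item For $g=0$, any real step-sizes can need $\Omega(R^2/\ln^2R)$ iterations, even if they are chosen with full knowledge of $f$ (Theorem~\ref{th:signed}). Our method attains this bound, up to logarithms, on a subclass that contains the hard instance.
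\end{enumerate}

\noindent\textbf{Relation to prior work.}
Sun and Tran-Dinh \cite{ST19} extended the analytic step-size to generalized self-concordant functions. The closest result to ours is due to Karimireddy, Stich and Jaggi \cite{KSJ18}. They prove the bound $e^{O(R)}\ln(1/\varepsilon)$ for damped Newton steps and $O(R\ln(1/\varepsilon))$ for trust-region steps, and they give an example in which one exact line search makes almost no progress. Under a stronger, trilinear form of \eqref{eq:scl}, rates linear in a scaled distance are also obtained by regularization \cite{Doikov23,MBR19}, and acceleration lowers the exponent to $2/3$ \cite{CJJ20,Doikov23}. All of these polynomial methods change the direction \eqref{eq:newton}. The fast damped scheme of \cite{HKP22} keeps the direction, but assumes smoothness in the local norm. To our knowledge, no bound polynomial in $R$ alone was known for the direction \eqref{eq:newton} on $\Fsc$.

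Several of our tools are borrowed. Choosing the sign of a direction of negative curvature is classical in nonconvex optimization \cite{MS79}. Measuring progress by a growing squared norm is familiar from discrepancy theory \cite{LM15}. Negative step-sizes were used in \cite{SA25}, by a different mechanism, for gradient descent-ascent. Our lower bounds use chains and resisting oracles \cite{NY83}, functions fitted to a prescribed trajectory \cite{CGT10}, and the dyadic factorization of prefix sums \cite{DNPR10}.

\vspace{0.5ex}
\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} fixes the complexity parameters and the class of step-size rules. Section~\ref{sec:alg} presents the algorithm and its guarantees. Section~\ref{sec:lower} states the lower bounds. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
We assume throughout that $f\in\Fsc$, that $\nabla^2f(x)\succ0$ for all $x$, and that $F$ has a minimizer $\xopt$. Then \eqref{eq:newton} is well defined, $\xopt$ is unique, and the level sets of $F$ are compact. All our examples satisfy these assumptions.

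\subsection{Basic definitions}
We write $\norm{v}_x:=\ip{\nabla^2f(x)v,v}^{1/2}$ for the local norm and $\Delta_k:=F(x^k)-F^{\star}$ for the objective gap. Given an allowance $\delta>0$, we set
\begin{equation}\label{eq:R}
\Lc:=\{x:F(x)\le F(x^0)+\delta\},\qquad R:=4+M_f\,\mathrm{diam}(\Lc).
\end{equation}
Unless another value is specified, $\delta=\Delta_0$. By convexity, the diameter of $\Lc$ is then at most twice that of the initial level set.

For $g=0$, let $\lambda(x):=\ip{\nabla f(x),\nabla^2f(x)^{-1}\nabla f(x)}^{1/2}$ be the Newton decrement, and let
\begin{equation}\label{eq:chi}
\chi:=\sup\big\{(f(x)-F^{\star})/\lambda(x)^2:\ x\in\Lc,\ x\neq\xopt\big\}.
\end{equation}
The next lemma restates the standard estimates of \cite{Bach10,TLC15} in the form we need.

\begin{lemma}\label{le:basic}
Let $B:=f(x+v)-f(x)-\ip{\nabla f(x),v}$ and $r:=M_f\norm{v}$. Then $B\ge\norm{v}_x^2/(2+r)$. If $r\le1$, then $B\le\frac34\norm{v}_x^2$. Moreover, for $g=0$,
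\[
\chi\le\tfrac14\big(2+M_f\,\mathrm{diam}(\Lc)\big)\le R/4.
\]
These statements hold for any norm with which \eqref{eq:scl} is satisfied.
\end{lemma}

\subsection{Step-size rules}
\begin{definition}\label{de:rule}
A \emph{line-search rule} is a deterministic map that chooses $\alpha_k\in\R$ from the following information: the iterates $x^0,\dots,x^k$, the derivatives of $f$ at these points, and the entire functions $\alpha\mapsto f(x^i+\alpha d^i)$ for $i\le k$. The rule may also know $g$, $M_f$, $F^{\star}$, $\xopt$ and an upper bound on $R$.
\end{definition}

This covers fixed schedules, analytic step-sizes, Armijo, Goldstein and Wolfe searches, exact line search, and nonmonotone searches such as \cite{GLL86}.

\section{A signed step-size framework}\label{sec:alg}
In this section $g=0$. We first derive the step-size and then state its guarantees.

\subsection{Signed Newton algorithm}
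We use the quantities
\begin{equation}\label{eq:quantities}
\lambda_k:=\norm{d^k}_{x^k},\quad r_k:=M_f\norm{d^k},\quad \rho_k:=M_f\norm{x^k-x^0},\quad b_k:=4+\rho_k.
\end{equation}
Lemma~\ref{le:basic} guarantees that a step of length about $1/M_f$ along $d^k$ decreases $f$ by about $\lambda_k^2/r_k$. This is negligible when $r_k$ is very large. In that case, however, $f$ has very little curvature along $d^k$. Hence $d^k$ is a direction of \emph{negative} curvature for the function
\begin{equation}\label{eq:merit}
x\mapsto f(x)-\tfrac{\mu}{2}M_f^2\norm{x-x^0}^2,
\end{equation}
even if $\mu>0$ is small, and one of $\pm d^k$ decreases \eqref{eq:merit} by a fixed multiple of $\mu$. The subtracted term is bounded on $\Lc$, so repeated decreases of \eqref{eq:merit} must eventually decrease $f$. Algorithm~\ref{alg:signed} uses \eqref{eq:merit} only to choose the sign of the step.

\begin{algorithm}[!ht]\caption{(Newton algorithm with a \emph{signed} analytic step-size)}\label{alg:signed}
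\begin{algorithmic}
\STATE {\bfseries Initialization:} Choose $x^0\in\R^n$ and $\delta>0$. Set $\mu_{-1}:=+\infty$.
\FOR{$k=0,1,\dots$}
\STATE 1. Compute $d^k:=-\nabla^2f(x^k)^{-1}\nabla f(x^k)$ and \eqref{eq:quantities}. If $\lambda_k=0$, then stop.
\STATE 2. Set $\mu_k:=\min\big\{\mu_{k-1},\ \lambda_k^2/(200b_k^2),\ \delta/(b_k\ln b_k)^2\big\}$.
\STATE 3. Set $s_k:=\lambda_k^2+\mu_kM_f^2\ip{x^k-x^0,d^k}$.
\STATE 4. Set $\alpha_k:=1/(1+r_k)$ if $s_k\ge0$, and $\alpha_k:=-1/(1+r_k)$ otherwise.
\STATE 5. Set $x^{k+1}:=x^k+\alpha_kd^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The decrease in the following lemma does not deteriorate as $r_k\to\infty$.

\begin{lemma}\label{le:step}
Every iteration of Algorithm~\ref{alg:signed} satisfies
\begin{equation}\label{eq:step}
f(x^{k+1})-\tfrac{\mu_k}{2}\rho_{k+1}^2\le f(x^k)-\tfrac{\mu_k}{2}\rho_k^2-\tfrac{\mu_k}{5}.
\end{equation}
Moreover, $\alpha_k>0$ whenever $r_k\le97$.
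\end{lemma}

\subsection{Global and local convergence}
\begin{theorem}\label{th:upper}
Let $g=0$, and let $\{x^k\}$ be generated by Algorithm~\ref{alg:signed} with any $x^0$ and any $\delta>0$. Then $x^k\in\Lc$ for all $k$, and
\begin{equation}\label{eq:rate}
\Delta_k\le(\Delta_0+\delta R^2)\,e^{-k/(5Q)},\qquad Q:=R^2\big(200\chi+(2+\Delta_0/\delta)\ln^2R\big).
\end{equation}
Only finitely many step-sizes are negative, and $\{x^k\}$ either terminates at $\xopt$ or converges to it quadratically.
\end{theorem}

\noindent\textbf{Complexity analysis.}
Take $\delta=\Delta_0$ and $\varepsilon\in(0,1)$. By \eqref{eq:rate} and Lemma~\ref{le:basic}, we have $\Delta_k\le\varepsilon\Delta_0$ after
\begin{equation}\label{eq:complexity}
O\big(R^2(\chi+\ln^2R)\ln(R/\varepsilon)\big)=O\big(R^3\ln(R/\varepsilon)\big)
\end{equation}
iterations. The constants are absolute. The value of $\Delta_0$ need not be known, since $Q=O(R^3)$ for every $\delta\ge\Delta_0$, with $R$ as in \eqref{eq:R}. For a nonnegative loss, such as the logistic or the multinomial loss, one can take $\delta=f(x^0)$.

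\vspace{0.5ex}
\noindent\textbf{Approximate Hessians.}
Suppose that $d^k=-H_k^{-1}\nabla f(x^k)$, where $\eta H_k\preceq\nabla^2f(x^k)\preceq H_k$ and $\eta>0$. Rescale $d^k$ so that $\ip{\nabla f(x^k),d^k}=-\norm{d^k}_{x^k}^2$. Then $\lambda_k^2\ge\eta\lambda(x^k)^2$. The proof of \eqref{eq:rate} uses no other property of $d^k$, so \eqref{eq:rate} holds with $\chi/\eta$ in place of $\chi$.

\section{Worst-case examples}\label{sec:lower}
In this section $\delta=\Delta_0$, and $T$ is a sufficiently large integer. Each result bounds from below the number of iterations needed to halve the initial gap.

\subsection{Analytic step-sizes without the sign}
\begin{proposition}\label{pr:plane}
Let $g=0$ and $\alpha_k=a(r_k)$, where $\frac1{1+r}\le a(r)\le\frac{\ln(1+r)}{r}$ for $r>0$. There are $f\in\Fsc$ on $\R^2$ and $x^0$ with $R=O(\ln T)$ such that $\Delta_k\ge\Delta_0/2$ for all $k\le T$.
\end{proposition}

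The two extreme choices of $a$ are the step-size of \cite{TLC15} and Algorithm~\ref{alg:signed} with its sign test removed. Thus the sign alone changes the complexity from exponential to polynomial, already for $n=2$.

\subsection{Arbitrary real step-sizes}
\begin{theorem}\label{th:signed}
Let $g=0$. There are $f\in\Fsc$ on $\R^{T+1}$ and $x^0$ with $R=O(\sqrt T\ln T)$ and $\chi=O(\ln T)$ such that, for every sequence of real step-sizes, $\Delta_k\ge\Delta_0/2$ for all $k\le T$.
\end{theorem}

No choice of step-sizes therefore matches the $O(R)$ iterations of the trust-region method \cite{KSJ18}. Together with \eqref{eq:complexity}, the theorem shows that on functions with $\chi=O(\ln R)$ the best possible complexity of halving the gap is $R^2$, up to logarithmic factors, and that Algorithm~\ref{alg:signed} attains it.

\subsection{Nonnegative step-sizes and composite problems}
\begin{theorem}\label{th:positive}
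Let $T$ be a power of two. There is a polyhedral cone $\mathcal{K}\subset\R^{2T+1}$ with the following property. Consider either
\begin{itemize}
\item[$\mathrm{a)}$] $g=0$ and any line-search rule with $\alpha_k\ge0$; or
\item[$\mathrm{b)}$] $g$ equal to the indicator function of $\mathcal{K}$ and any line-search rule.
\end{itemize}
Then there are $f\in\Fsc$ on $\R^{2T+1}$ and $x^0\in\mathcal{K}$ with $R=O(\ln^2T)$ such that, for all $k<T$,
\[
\max_{i\le k}\Delta_i\le T\Delta_0\quad\Longrightarrow\quad\Delta_k\ge\Delta_0/2.
\]
\end{theorem}

Here $T=e^{\Omega(\sqrt R)}$, so the premise allows the objective to rise far above its initial value. Algorithm~\ref{alg:signed} with $\delta=\Delta_0$ is itself a line-search rule, and it keeps $\Delta_k\le2\Delta_0$. Hence, among line-search rules that stay in $\Lc$, polynomial complexity for $g=0$ is possible with negative steps and impossible without them. For the general problem \eqref{eq:problem} it is impossible in either case.

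The construction leads the iterates along a polygonal path with exponentially many segments inside a small ball. Each segment ends at a steep wall. Once the rule has chosen where to stop, the wall is tilted so that a flat direction points to the next prescribed vertex. The tilt is invisible on all previous search lines. In case b), the cone blocks the backward steps.

\section{Conclusions}
A closed-form step-size gives the unmodified Newton direction a dimension-free polynomial complexity on all self-concordant-like functions. Within the class of line-search rules that stay in a level set, this requires stepping backward, and it cannot be extended to general composite problems.

Two questions remain open. Without a restriction on $\chi$, our bounds place the optimal exponent of $R$ between $2$ and $3$. Also, Theorem~\ref{th:positive} uses a dimension comparable to the number of iterations, and it does not cover rules that are randomized, that evaluate full gradients at trial points, or that let the gap exceed $T\Delta_0$. We do not know whether such rules can avoid negative steps.

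\newpage
\appendix
\section{Appendix: Proofs of the technical results}
We first prove the upper bound. We then introduce two building blocks and use them for the three lower bounds. All implied constants are absolute.

\subsection{Proof of Lemma~\ref{le:basic}: Basic estimates}
Let $\varphi(t):=f(x+tv)$ with $v\ne0$. By \eqref{eq:scl}, $e^{-rt}\varphi''(0)\le\varphi''(t)\le e^{rt}\varphi''(0)$ for $t\ge0$. Since $B=\int_0^1(1-t)\varphi''(t)\,dt$, we obtain
\[
\frac{e^{-r}+r-1}{r^2}\norm{v}_x^2\le B\le\frac{e^r-r-1}{r^2}\norm{v}_x^2.
\]
The left coefficient is at least $1/(2+r)$, because $e^{-r}\ge(2-r)/(2+r)$. The right coefficient is increasing and equals $e-2<3/4$ at $r=1$.

Now let $x\in\Lc$ and $v:=\xopt-x$. Then
\[
f(x)-F^{\star}\le\lambda(x)\norm{v}_x-\frac{\norm{v}_x^2}{2+r}\le\frac{2+r}{4}\lambda(x)^2,
\]
and $r\le M_f\,\mathrm{diam}(\Lc)$. The argument does not use that the norm is Euclidean. \Eproof

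\subsection{Proof of Lemma~\ref{le:step}: Step-size selection}
We drop the index $k$ and put $a:=1/(1+r)$, so that $|\alpha|=a$ and $ar<1$. Lemma~\ref{le:basic} and an expansion of the square give
\begin{align*}
f(x+\alpha d)-f(x)&\le-\alpha\lambda^2+\tfrac34a^2\lambda^2,\\
\tfrac{\mu}{2}(\rho_{k+1}^2-\rho^2)&=\alpha\mu M_f^2\ip{x-x^0,d}+\tfrac{\mu}{2}a^2r^2.
\end{align*}
Let $G$ be the first left-hand side minus the second. Since $\alpha s=a|s|$, we have
\begin{equation}\label{eq:G}
G\le-a|s|+a^2\big(\tfrac34\lambda^2-\tfrac12\mu r^2\big).
\end{equation}
We must show that $G\le-\mu/5$. By Step~2, $t:=\lambda^2/\mu\ge200b^2\ge3200$.

Suppose first that $\mu r^2\ge3\lambda^2$. Then $r^2\ge9600$, so $r>97$ and $(ar)^2\ge4/5$. Thus \eqref{eq:G} gives $G\le-\frac14\mu(ar)^2\le-\mu/5$.

Suppose next that $\mu r^2<3\lambda^2$. Since $\mu\rho^2\le\lambda^2/200$, we get
\[
|s-\lambda^2|^2\le(\mu\rho^2)(\mu r^2)\le\tfrac{3}{200}\lambda^4\le\tfrac1{64}\lambda^4.
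\]
Hence $s\ge\frac78\lambda^2>0$. Using $a\le1$ and $r<\sqrt{3t}$ in \eqref{eq:G}, we conclude that
\[
G\le-\frac{a\lambda^2}{8}\le-\frac{\mu t}{8(1+\sqrt{3t})}\le-\mu.
\]
If $r\le97$, only the second case can occur, and so $\alpha>0$. \Eproof

\subsection{Proof of Theorem~\ref{th:upper}: Global and local convergence}
\noindent\textbf{The iterates stay in $\Lc$.}
Let $\bar\rho_k:=\max_{i\le k}\rho_i$. Every step has length less than $1/M_f$, so $\bar\rho_{k+1}\le\bar\rho_k+1$. Step~2 gives $\mu_k\le\delta/((4+\bar\rho_k)\ln(4+\bar\rho_k))^2$. Define
\[
\Phi_k:=f(x^k)+\tfrac{\mu_k}{2}(\bar\rho_k^2-\rho_k^2)\ge f(x^k).
\]
By \eqref{eq:step} and $\mu_{k+1}\le\mu_k$,
\begin{align*}
\Phi_{k+1}-\Phi_k\le\tfrac{\mu_k}{2}(\bar\rho_{k+1}^2-\bar\rho_k^2)
&\le\frac{\delta(\bar\rho_{k+1}-\bar\rho_k)}{(4+\bar\rho_k)\ln^2(4+\bar\rho_k)}\\
&\le\int_{\bar\rho_k}^{\bar\rho_{k+1}}\frac{\delta\,dt}{(3+t)\ln^2(3+t)}.
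\end{align*}
Summing, we obtain $f(x^k)\le f(x^0)+\delta/\ln3$. Hence $x^k\in\Lc$ and $b_k\le R$.

\vspace{0.5ex}
\noindent\textbf{The linear rate.}
Define $\Psi_k:=\Delta_k+\frac{\mu_k}{2}(R^2-\rho_k^2)\ge\Delta_k$. Again by \eqref{eq:step} and $\mu_{k+1}\le\mu_k$,
\begin{equation}\label{eq:Psi}
\Psi_{k+1}\le\Psi_k-\mu_k/5.
\end{equation}
Fix $k$, and let $j\le k$ be the first index with $\mu_j=\mu_k$. Then $\mu_j$ equals one of the last two terms in Step~2. If $\mu_j=\lambda_j^2/(200b_j^2)$, then \eqref{eq:chi} gives
\[
\Delta_j\le\chi\lambda_j^2\le200\chi R^2\mu_j.
\]
If $\mu_j=\delta/(b_j\ln b_j)^2$, then
\[
\Delta_j\le\Delta_0+\delta\le(1+\Delta_0/\delta)(R\ln R)^2\mu_j.
\]
In both cases $\Psi_k\le\Psi_j\le\Delta_j+\frac12\mu_jR^2\le Q\mu_k$. Therefore \eqref{eq:Psi} yields $\Psi_{k+1}\le(1-\frac1{5Q})\Psi_k$. Since $\mu_0\le\delta$, we have $\Psi_0\le\Delta_0+\delta R^2$, and \eqref{eq:rate} follows.

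\vspace{0.5ex}
\noindent\textbf{The quadratic rate.}
Suppose that the algorithm does not stop. By \eqref{eq:rate}, $x^k\to\xopt$, and hence $r_k=O(\norm{x^k-\xopt})$, where in this paragraph the constants depend on $f$. By Lemma~\ref{le:step}, eventually $\alpha_k>0$ and $0\le1-\alpha_k\le r_k$. Since $f\in\mathcal{C}^3$ and $\nabla^2f(\xopt)\succ0$, the full step satisfies $\norm{x^k+d^k-\xopt}=O(\norm{x^k-\xopt}^2)$. The correction $(1-\alpha_k)d^k$ has the same order. \Eproof

\subsection{Building blocks for the lower bounds}
From now on, $|\cdot|$ and $\ip{\cdot,\cdot}$ denote the coordinate norm and inner product, while $\norm{\cdot}$ is the Euclidean norm used in \eqref{eq:scl} and \eqref{eq:R}. The two norms differ only in the proof of Theorem~\ref{th:positive}. This is harmless: a linear change of variables turns $\norm{\cdot}$ into the standard norm and preserves the iteration \eqref{eq:newton}.

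\vspace{0.5ex}
\noindent\textbf{Walls.}
For $q>0$, let $\psi(s):=0$ for $s\le0$ and $\psi(s):=q\sum_{i\ge4}s^i/i!$ for $s>0$. This function is convex, nondecreasing and $\mathcal{C}^3$. It satisfies $\psi(s)\ge qe^s/2$ for $s\ge4$. The inequalities $e^s\ge s+s^2$ and $e^s\ge2s$, valid for $s\ge0$, give
\begin{equation}\label{eq:wall}
0\le\psi'\le\psi''\le2\psi'+q,\qquad 0\le\psi'''\le2\psi''+q.
\end{equation}

\noindent\textbf{Coupling terms.}
Fix a smooth, compactly supported function $\sigma_0$ with $\sigma_0(s)=s$ on $[-1,1]$. For large $K$, put $\sigma(s):=K^6\sigma_0(s/K^6)$. We split $x=(u,y)$ with $u\in\R$ and $\norm{x}^2=u^2+\norm{y}^2$.

\begin{lemma}\label{le:coupling}
Let $q=K^{-10}$, and assume that $|y|\le K\norm{y}$ for all $y$. Let $h$ be $M$-self-concordant-like with $\nabla^2h\succeq qI$. Let
\[
P(u,y):=q\sum\nolimits_{i=1}^J\xi_i(u)\,\sigma(\ip{w_i,y}),
\]
where $J\le K$, $|w_i|\le K$, and each $\xi_i$ is smooth and bounded by $K$ together with its first three derivatives. Then $|P|=O(K^{-2})$. If $K$ is large enough, then $f(u,y):=\frac12u^2+h(y)-P(u,y)$ has a positive definite Hessian and is $(2M+1)$-self-concordant-like.
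\end{lemma}

\begin{proof}
Differentiate along a direction $(a,v)$. The terms of $P$ with $p$ derivatives on $\xi_i$ and $l$ derivatives on $\sigma$ sum to $O(qK^{8-5l}|a|^p|v|^l)$. For $p=l=0$ this is $O(K^{-2})$. For $p+l=2$ it is $O(K^{-2})(a^2+q|v|^2)$. For $p+l=3$ there is one more factor, either $|a|$ or $K^{-5}|v|$, and both are at most $\norm{(a,v)}$.

The function $f_0:=\frac12u^2+h$ has $f_0''\ge a^2+q|v|^2$ along this direction. Hence
\[
f''\ge(1-O(K^{-2}))f_0'',\qquad|f'''|\le(M+O(K^{-2}))\norm{(a,v)}f_0'',
\]
which proves the lemma. \Eproof
\end{proof}

\subsection{Proof of Proposition~\ref{pr:plane}: The planar example}
Let $V:=T^2$, $K:=T^7$, $q:=K^{-10}$, $x^0:=(1,0)$ and $M_f:=5$. We take
\[
f(u,y):=\tfrac12u^2+h(y)-q\,\xi(u)\sigma(y),\qquad h(y):=\tfrac q2y^2+\psi(|y|-\ln T).
\]
By \eqref{eq:wall}, $|h'''|\le2h''$. We construct $\xi$ together with the iterates $(u_k,y_k)$.

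Suppose that $u_k\in[\frac34,1]$ and $|y_k|<\ln T$. Let $\epsilon_k:=1$ if $y_k\ge0$ and $\epsilon_k:=-1$ otherwise, and prescribe $\xi(u)=\epsilon_kV(u-u_k)$ near $u_k$. The Newton direction is then
\[
\dot u=-u_k/(1-qV^2),\qquad\dot y=\epsilon_kV\dot u-y_k.
\]
Thus $\dot y$ has sign $-\epsilon_k$, and $2V\le r_k\le10V$. The step has length at most $\frac15\ln(1+10V)<\ln T$, so $|y_{k+1}|<\ln T$. Also,
\[
1/(15V)\le u_k-u_{k+1}\le\ln(1+2V)/V.
\]
It follows by induction that $u_k\ge\frac34$ for all $k\le T$.

The prescriptions on $\xi$ are met by a sum of smooth bumps with disjoint supports of radius $1/(40V)$ around the $u_k$. This sum and its first three derivatives are $O(V^3)$, hence at most $K$. By Lemma~\ref{le:coupling}, $f$ is $5$-self-concordant-like. Its gradient vanishes at the origin, so $F^{\star}=0$ and $\Delta_0=\frac12$. On $\Lc$ we have $|u|\le2$ and $|y|=O(\ln T)$, so $R=O(\ln T)$. Finally, $\Delta_k\ge\frac12u_k^2\ge\frac14$. \Eproof

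\subsection{Proof of Theorem~\ref{th:signed}: Arbitrary real step-sizes}
Let $x=(u,z)\in\R\times\R^T$ and $S_j(z):=z_1+\dots+z_j$. With $V:=T^3$ and $q:=T^{-8}$, define
\[
f(u,z):=\tfrac12u^2+\tfrac q2\sum_{j=1}^T(S_j(z)-V)^2+\sum_{j=1}^T\psi(|z_j|-1),\qquad x^0:=(1,0).
\]
For every $v\in\R^T$ we have $|v|^2\le4\sum_jS_j(v)^2$. Hence $\nabla^2f\succ0$, and \eqref{eq:wall} shows that \eqref{eq:scl} holds with $M_f=4$, even for the maximum norm.

We have $f(x^0)=\frac12+\frac1{2T}$ and $0\le F^{\star}\le f(0,0)=\frac1{2T}$. Thus $f\le2$ on $\Lc$, where all coordinates are therefore $O(\ln T)$. This gives $R=O(\sqrt T\ln T)$. Lemma~\ref{le:basic}, applied with the maximum norm, gives $\chi=O(\ln T)$.

We claim that, for $k\le T$, the iterate $x^k$ lies in the affine subspace
\[
A_k:=\{(u,z):\ z_j=0\text{ for }j>k,\quad S_T(z)=V(1-u)\}.
\]
This is true for $k=0$. Suppose that $x^k\in A_k$ with $k<T$. The walls with $j>k$ vanish near $x^k$. In the coordinates $(u,S_1,\dots,S_T)$, the remaining walls involve only $S_1,\dots,S_k$. Hence the minimizer $x^k+d^k$ of the quadratic model has $u=0$ and $S_j=V$ for all $j>k$. It therefore lies in $A_{k+1}$. Since $x^k\in A_{k+1}$ as well, so does the whole search line, which proves the claim.

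Consider any point of $A_k$. If $u\ge1-1/T$, then $f\ge\frac12-\frac1T$. Otherwise $S_T(z)>T^2$, so some $z_j$ exceeds $T$ and $f\ge\psi(T-1)\ge1$. In both cases $f-F^{\star}\ge\Delta_0/2$. \Eproof

\subsection{Proof of Theorem~\ref{th:positive}: The exponential lower bound}
We use the parameters
\[
\ell:=1+\log_2T,\quad V:=T^{10},\quad K:=T^{40},\quad q:=K^{-10},\quad Z:=16\ln(T/q).
\]
In particular, $Z=O(\ln T)$.

\vspace{0.5ex}
\noindent\textbf{Step 1: The space and the norm.}
Write $x=(u,y)$ with $y=(z,m)\in\R^T\times\R^T$, and let $x^0:=(1,0)$. We use $\theta:=V(1-u)$ as a rescaled version of $u$. The cone is
\[
\mathcal{K}:=\{x:\ z_i+z_{i+1}+\dots+z_T\ge0\text{ for all }i\}.
\]
Let $I$ range over the dyadic intervals of $\{1,\dots,T\}$, with indicator vectors $\mathbf{1}_I$, and set
\[
\norm{z}_{\diamond}:=\min\big\{|\beta|:\ z=\textstyle\sum_I\beta_I\mathbf{1}_I\big\},\qquad\norm{y}^2:=\norm{z}_{\diamond}^2+T^{-6}|m|^2.
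\]
The norm $\norm{\cdot}_{\diamond}$ is a quotient of a Euclidean norm, so it is Euclidean. Let $e_i$ be the coordinate vectors of $\R^T$, and let $c_j:=e_1+\dots+e_j$. Each index lies in $\ell$ dyadic intervals, each prefix is a disjoint union of at most $\ell$ of them, and singletons are dyadic. Consequently,
\begin{equation}\label{eq:norms}
|z_i|\le\sqrt\ell\,\norm{z}_{\diamond},\qquad\norm{c_j}_{\diamond}\le\sqrt\ell,\qquad\norm{y}\le|y|\le T^3\norm{y}.
\end{equation}

\noindent\textbf{Step 2: A polygonal path.}
Let $t_1,t_2,\ldots\in[\frac12,1]$ be numbers to be chosen in Step~5. Starting from $\theta_0:=0$ and $p_0:=v_0:=0$, define
\[
v_j:=Zc_j-p_{j-1},\qquad p_j:=p_{j-1}+t_jv_j,\qquad\theta_j:=\theta_{j-1}+t_j,
\]
and $a_j:=(e_j-(1-t_j)e_{j+1},\,0)\in\R^T\times\R^T$. The point $p_j$ is a convex combination of $0,Zc_1,\dots,Zc_j$. The vectors $p_j$ and $v_j$ have entries in $[0,Z]$ and are supported on the first $j$ coordinates. The $j$th entry of $v_j$ is $Z$.

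The form $z_i-(1-t_i)z_{i+1}$ takes the same value $t_iZ$ at $p_i$ and at every $Zc_j$ with $j>i$. By induction it takes this value at every $p_j$ with $j\ge i$. Hence
\begin{equation}\label{eq:flat}
\ip{a_i,(v_j,0)}=0\qquad\text{for }i<j.
\end{equation}

For $j\le T$, the Gram matrix $G_j$ of the vectors $v_i-v_{i-1}$, $i\le j$, has trace at most $Z^2T^2<T^3$. Let $m_1,\dots,m_j\in\R^T$ be the rows of the Cholesky factor of $T^3I-G_j$, padded with zeros. These rows do not change when $j$ increases. The vectors
\[
w_i:=(v_i-v_{i-1},\,m_i)
\]
are mutually orthogonal, and $|w_i|^2=T^3$. Define
\[
E_j:=\mathrm{span}\{w_1,\dots,w_j,a_1,\dots,a_{j-1}\},\qquad\Gamma_j(\theta):=\sum\nolimits_{i\le j}(\theta-\theta_{i-1})w_i.
\]
The $z$-part of $\Gamma_j(\theta)$ is $p_{j-1}+(\theta-\theta_{j-1})v_j$. By orthogonality and \eqref{eq:flat},
\begin{equation}\label{eq:hidden}
\ip{w_{j+1},y}=0\quad\text{and}\quad z_i=0\ \ (i>j)\qquad\text{for all }y\in E_j.
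\end{equation}

\noindent\textbf{Step 3: The functions.}
Choose a smooth $\xi$, supported in $[-\frac1{8T},3T]$, with $\xi(t)=t$ on $[-\frac1{16T},2T]$, such that $\xi$ and its first three derivatives are $O(T^2)$. For $j\le T$, let
\begin{align*}
h_j(y)&:=\tfrac q2|y|^2+\psi(\norm{y}-3Z\sqrt\ell)+\sum_{i<j}\psi(\ip{a_i,y}-\tfrac78Z)+\psi(z_j-\tfrac78Z),\\
f_j(x)&:=\tfrac12u^2+h_j(y)-q\sum_{i\le j}\xi(\theta-\theta_{i-1})\,\sigma(\ip{w_i,y}).
\end{align*}
The function $f_j$ depends only on $t_1,\dots,t_{j-1}$.

We check \eqref{eq:scl} for $h_j$ along a direction $v$. By \eqref{eq:norms}, each of the $j$ linear forms in the walls is at most $2\sqrt\ell\norm{v}$ in absolute value on $v$. Their squares sum to at most $4|v|^2$. By \eqref{eq:wall}, the sum $\varphi_1$ of these walls satisfies
\[
|\varphi_1'''|\le2\sqrt\ell\norm{v}\,(2\varphi_1''+4q|v|^2).
\]
For the radial term $\varphi_2$, put $N(t):=\norm{y+tv}$. Where $N\ge1$ we have $|N'|\le\norm{v}$, $0\le N''\le\norm{v}^2$ and $|N'''|\le3\norm{v}N''$. Elsewhere $\varphi_2$ vanishes. Thus \eqref{eq:wall} gives
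\[
|\varphi_2'''|=|\psi'''N'^3+3\psi''N'N''+\psi'N'''|\le\norm{v}\,(9\varphi_2''+4q|v|^2).
\]
So $h_j$ is $12\sqrt\ell$-self-concordant-like. As functions of $u$, the factors $\xi(\theta-\theta_{i-1})$ and their first three derivatives are $O(V^3T^2)$, hence at most $K$. Lemma~\ref{le:coupling} shows that $\nabla^2f_j\succ0$, that $f_j\in\Fsc$ with $M_f:=25\sqrt\ell$, and that
\begin{equation}\label{eq:value}
f_j(x)=\tfrac12u^2+h_j(y)+O(K^{-2}).
\end{equation}
Near the origin, $f_j=\frac12u^2+\frac q2|y|^2$. Hence $\xopt=0$, $F^{\star}=0$ and $\Delta_0=\frac12$, for every $j$ and in both cases a) and b). By \eqref{eq:value}, we have $|u|\le2$ and $\norm{y}\le4Z\sqrt\ell$ on $\Lc$. Therefore $R=O(Z\ell)=O(\ln^2T)$.

\vspace{0.5ex}
\noindent\textbf{Step 4: The Newton direction.}
For $k<T$, let $\tau_k:=\frac12+\frac{k}{4T}<\frac34$. We call $x$ \emph{$(j,k)$-regular} if
\[
y\in E_j,\qquad|y-\Gamma_j(\theta)|\le kT^{-4},\qquad-\tfrac1{32T}\le t:=\theta-\theta_{j-1}\le\tau_k.
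\]
Let $x$ be such a point. Then $|\theta-\theta_{i-1}|\le T$ for $i\le j$, so $|\Gamma_j(\theta)|\le T^3$. The $z$-part of $\Gamma_j(\theta)$ is $(1-t)p_{j-1}+tZc_j$. By \eqref{eq:norms}, it follows that $\norm{y}\le2Z\sqrt\ell+2$ and $z_j\le\frac34Z+1$. Hence, near $x$, the radial term and the last wall vanish, and $\xi$ and $\sigma$ act as the identity:
\[
f_j=\tfrac12u^2+\tfrac q2|y|^2-q\ip{\Gamma_j(\theta),y}+\sum\nolimits_{i<j}\psi(\ip{a_i,y}-\tfrac78Z).
\]
Let $\psi_i'$ and $\psi_i''$ be the derivatives of the $i$th wall at $x$. Put $H:=\sum_{i<j}\psi_i''a_ia_i^{\top}$ and $W:=w_1+\dots+w_j$. The unconstrained Newton direction $d=(\dot u,\dot y)$, with $\dot\theta:=-V\dot u$, solves
\begin{align}
\dot u+qV\ip{W,y+\dot y}&=-u,\label{eq:sysu}\\
(H+qI)\dot y&=q\dot\theta W-q(y-\Gamma_j(\theta))-\sum\nolimits_{i<j}\psi_i'a_i.\label{eq:sysy}
\end{align}
The matrix $H+qI$ maps $E_j$ onto itself, so $\dot y\in E_j$. The $z$-part of $W$ is $v_j$, so $HW=0$ by \eqref{eq:flat}.

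By \eqref{eq:wall}, the ratios $\psi_i'/\psi_i''$ lie in $[0,1]$, where we set $0/0:=0$. Since $1-t_i\le\frac12$, back substitution gives a vector $\zeta$ with $|\zeta|\le2\sqrt T$ and $\ip{a_i,\zeta}=\psi_i'/\psi_i''$ for $i<j$. The last sum in \eqref{eq:sysy} is then $H\zeta$. Both $q(H+qI)^{-1}$ and $(H+qI)^{-1}H$ have norm at most one. Therefore
\begin{equation}\label{eq:direction}
|\dot y-\dot\theta W|\le1+2\sqrt T\le T.
\end{equation}
We substitute this into \eqref{eq:sysu} and use $|W|\le T^2$, $|y|\le2T^3$ and $|u-1|\le T/V$. This gives $\dot u=-1+o(1)$ as $T\to\infty$, so $\dot\theta\ge V/2$.

We may therefore parametrize the search line $x+\R d$ by $t=\theta-\theta_{j-1}$. The line lies in $\R\times E_j$. Since $4T/V\le T^{-4}$, \eqref{eq:direction} shows that its points satisfy
\begin{equation}\label{eq:track}
|y-\Gamma_j(\theta)|\le(k+1)T^{-4}\quad\text{and}\quad|z_j-tZ|\le T^{-3}\qquad\text{for }|t|\le1.
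\end{equation}
We draw three conclusions.
\begin{itemize}
\item[(i)] At $t=1$, \eqref{eq:value} gives $f_j\ge\psi(Z/8-1)-1>T$. If $f_j(x)\le T$, then by convexity $f_j>T$ at all points of the line with $t\ge1$.
\item[(ii)] By \eqref{eq:track}, $z_j$ increases along the line and is negative at $t=-\frac1{32T}$. Since $z_i=0$ for $i>j$, no point of the line with $t\le-\frac1{32T}$ lies in $\mathcal{K}$.
\item[(iii)] The $z$-part of $x+d$ is supported on the first $j$ coordinates. It lies within distance $T+1$ of $p_{j-1}+(t+\dot\theta)v_j$, where $t$ is taken at $x$. The latter vector is nonnegative, with $j$th entry at least $VZ/3$. Hence $x+d\in\mathcal{K}$, and $d$ is the direction \eqref{eq:newton} in case b) as well.
\end{itemize}

\noindent\textbf{Step 5: Answering the rule.}
We run the rule while maintaining an index $j\le k+1$ such that $x^k$ is $(j,k)$-regular and $x^0,\dots,x^k$ is the run of the rule on $f_j$. We also maintain that each earlier iterate $x^{k'}$ is $(j',k')$-regular for some $j'\le j$, and that it has $\theta\le\theta_{j-1}$ if $j'<j$. All of this holds for $k=0$ and $j=1$.

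Let $k+1<T$ and $f_j(x^k)\le T\Delta_0$, and let the rule produce $x^{k+1}$ on $f_j$. If $f_j(x^{k+1})+g(x^{k+1})>T\Delta_0$, we stop and take $f:=f_j$. Otherwise, let $t^+$ be the value of $t$ at $x^{k+1}$. By (i), $t^+<1$. Also $t^+\ge-\frac1{32T}$: this follows from $\alpha_k\ge0$ and $\dot\theta>0$ in case a), and from (ii) in case b). So \eqref{eq:track} holds at $x^{k+1}$.

If $t^+\le\tau_{k+1}$, then $x^{k+1}$ is $(j,k+1)$-regular, and we keep $f_j$.

If $t^+>\tau_{k+1}$, we set $t_j:=t^+\in(\frac12,1)$ and pass to $f_{j+1}$. The point $x^{k+1}$ has $\theta=\theta_j$, and $\Gamma_{j+1}(\theta_j)=\Gamma_j(\theta_j)$. Hence $x^{k+1}$ is $(j+1,k+1)$-regular. The passage from $f_j$ to $f_{j+1}$ tilts the $j$th wall, adds a wall in $z_{j+1}$, and adds the coupling term with $w_{j+1}$. We verify that the information given to the rule is unchanged.
\begin{itemize}
\item By \eqref{eq:hidden}, $f_{j+1}=f_j$ on $\R\times E_j$. This subspace contains all search lines used so far.
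\item Each of $x^0,\dots,x^k$ has $z_j\le\frac34Z+1$, $z_{j+1}=0$ and $\theta\le\theta_{j-1}+\tau_k<\theta_j-\frac1{4T}$. Both versions of the $j$th wall, the new wall and $\xi(\theta-\theta_j)$ therefore vanish near these points. So $f_{j+1}=f_j$ near each of them.
\item The data $g$, $M_f$, $F^{\star}$, $\xopt$ and the bound on $R$ do not depend on $j$.
\end{itemize}
Since the rule is deterministic, it generates the same points $x^0,\dots,x^{k+1}$ on $f_{j+1}$, with the same function values. This completes the induction.

Let $f$ be the last function constructed. Every iterate $x^k$ with $k<T$ and $\max_{i\le k}\Delta_i\le T\Delta_0$ is regular, and so has $u\ge1-T/V$. By \eqref{eq:value} and $h_j\ge0$, we conclude that $\Delta_k\ge\frac14=\Delta_0/2$. \Eproof

\end{document}
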